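# Releasing Private Data for Black-Box Numerical Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanisms that release private data for many numerical queries require each query to be a sum over tuples. We study queries that are arbitrary programs reading $m$ tuples. The known way to answer exponentially many such queries takes time $|\mathcal X|^m$, where $\mathcal X$ is the universe. We give a differentially private mechanism whose running time is *linear* in $|\mathcal X|$. From $\tilde O(m^2/\varepsilon)$ tuples, it releases synthetic samples on which every query has nearly the same distribution as on a real sample. Nothing is assumed about the range, sensitivity, or structure of the queries. The quadratic bound is tight up to logarithmic factors: with $o(m^2/\varepsilon)$ tuples, every black-box mechanism needs time nearly quadratic in $|\mathcal X|$, even if it outputs only answers. More generally, time $|\mathcal X|^{d-\Omega(1)}$ requires $\Omega(m^{d/(d-1)}/\varepsilon)$ tuples.

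## KEYWORDS

Differential privacy; synthetic data; black-box queries

## 1 INTRODUCTION

Let $D\in\mathcal X^n$ be a private dataset over a finite universe $\mathcal X$. A *black-box numerical query* is a public function $w:\mathcal X^m\to\mathbb R$ that we can access only by evaluating it. Let $S$ consist of $m$ independent uniform draws from $D$, and write $F_w(\theta)=\Pr[w(S)\le\theta]$. Given a set $Q$ of queries, we want to release differentially private (DP) samples $\tilde S_1,\dots,\tilde S_R\in\mathcal X^m$ that can stand in for $S$. The release is *$\alpha$-accurate* if

$$\Big|\frac1R\sum_{r=1}^R\mathbf 1[w(\tilde S_r)\le\theta]-F_w(\theta)\Big|\le\alpha\qquad\text{for all }w\in Q,\ \theta\in\mathbb R. \tag{1}$$

This guarantee is specific to both the query and the instance. If $\alpha<1/4$, the median of $w(\tilde S_1),\dots,w(\tilde S_R)$ lies between the quartiles of $w(S)$. By Chebyshev's inequality, it is within two standard deviations of $\mathbb E\,w(S)$, however large $w$ may be on other datasets.

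**Example 1.1.** All of the following are black-box numerical queries on a table of employees.

1. The scaled sum $\frac nm\sum_{x\in S}g(x)$, for any $g:\mathcal X\to\mathbb R$.
2. The median salary, or the Gini coefficient, within a department.
3. An aggregate over a self-join of any arity.
4. The cross-validated error of a pipeline that removes outliers, selects features, and trains a model with a fixed seed. □

**Sums and single queries.** Qiu, Dong, Yi, Wu, and Li [24] release data for exponentially many real-valued sums, with the error of each sum governed by its largest term in $D$. Their mechanism builds on Private Multiplicative Weights (PMW) [18] and inherits its running time, which is linear in $|\mathcal X||Q|$. Later work on sums obtains relative error [16] and the optimal rate under pure DP [13]. All of it relies on linearity, so it covers only item 1 above. In the other direction, a single nonlinear query can be privatized when it is monotone [2, 10] or even arbitrary [20, 23, 25]. For many arbitrary queries there are three existing approaches.¹

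**Composition.** One can split $D$ into samples of size $m$, evaluate each query on all of them, and release a private median. Feldman and Steinke [11] show that $n=\tilde O(m\sqrt{|Q|})$ suffices. This gives nothing once $|Q|\ge n^2$.

**Noisy histograms.** Adding noise to the count of every $x\in\mathcal X$ changes the empirical distribution by $O(|\mathcal X|/n)$ in total variation. Samples of size $m$ are then accurate for $n=O(m|\mathcal X|)$. This gives nothing once $|\mathcal X|\ge n$.

**PMW on samples.** One can treat an entire sample as a single tuple from $\mathcal X^m$, which makes the queries linear. Feldman and Steinke [11] obtain $n=\tilde O(m^{3/2})$ in this way, even for adaptively chosen queries. But PMW now stores $|\mathcal X|^m$ weights, so the running time is polynomial only for constant $m$. A faster mechanism for general linear queries would not rescue this approach, because none exists over exponentially large universes under cryptographic assumptions [7, 27].

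**The new mechanism.** We show that $n=\tilde O(m^2)$ suffices in time linear in $|\mathcal X||Q|$, and that the exponent 2 is optimal for this running time. Table 1 gives the comparison.

| Mechanism | Tuples | Time, up to $\mathrm{poly}(n)$ |
|---|---|---|
| Composition [11] | $\tilde O(m\sqrt{\lvert Q\rvert})$ | $\lvert Q\rvert$ |
| Noisy histogram | $O(m\lvert\mathcal X\rvert)$ | $\lvert\mathcal X\rvert$ |
| PMW on samples [11] | $\tilde O(m^{3/2})$ | $\lvert\mathcal X\rvert^m\lvert Q\rvert$ |
| **Theorem 3.5** | $\tilde O(m^2)$ | $\lvert\mathcal X\rvert\lvert Q\rvert$ |
| **Any (Theorem 4.2)** | $\Omega(m^2)$ | $\lvert\mathcal X\rvert^{2-\Omega(1)}\mathrm{poly}(\lvert Q\rvert)$ |

*Table 1: Mechanisms for black-box queries on $m$ tuples.*

**Example 1.2.** Suppose $|\mathcal X|$ and $|Q|$ are large polynomials in $n$, and each query is an estimator with standard error $\sigma_w(D)/\sqrt m$. In polynomial time, none of the three earlier approaches supports more than a constant $m$. Ours supports $m=\tilde\Omega(\sqrt n)$, which gives error $\tilde O(\sigma_w(D)\,n^{-1/4})$ for all the estimators at once. For plain sums, the specialized mechanisms [16, 24] retain a better dependence on $n$. □

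The mechanism builds each synthetic sample one tuple at a time. Disjoint blocks of real data score each candidate by completing the sample with their own tuples, as in the method of conditional expectations. Every block takes part in all $m$ choices, so ordinary composition would multiply its privacy loss by $\sqrt m$. We avoid this factor by charging a block only for the *squared scores of the candidates actually chosen*, and by designing scores for which this charge can be capped without harming accuracy.

Our contributions are the following.

1. We give the first polynomial-time mechanism, to our knowledge, that releases data for arbitrary black-box queries while using a number of tuples polylogarithmic in $|\mathcal X|$ and $|Q|$ (Theorem 3.5).
2. We prove that a sequence of exponential mechanisms with signed scores has a privacy cost independent of its length, provided the realized scores obey an $\ell_2$ budget (Lemma 3.1).
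3. We prove an unconditional lower bound relating data to time. It shows that $\tilde\Theta(m^2/\varepsilon)$ is the threshold for linear time, and that $m^{1+o(1)}$ tuples never suffice for polynomial time (Theorem 4.2).

Several ingredients have precedents. Lemma 3.1 extends the set-cover analysis of Gupta et al. [17], which needs nonnegative scores with a bounded sum. Retiring a participant whose budget is spent comes from individual privacy accounting [12], where the charge is fixed before the outcome is seen. Generating output piece by piece from privately aggregated scores is used for synthetic text [1]. Our outer loop reweights queries as in [9, 15], and our analysis uses the fact that privacy implies generalization [6]. The lower bound follows the tracing method of [4, 7, 27].

¹ In the introduction, the privacy and accuracy parameters are treated as constants unless shown. $\tilde O$ hides polylogarithmic factors.

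## 2 PRELIMINARIES

We assume $|\mathcal X|\ge2$, $\varepsilon\in(0,1]$, and $\alpha,\beta,\delta\in(0,1/2]$. An evaluation of a query and an arithmetic operation each take unit time.

**Definition 2.1 (Differential Privacy [8]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all $D,D'$ that differ in one position. For a black-box mechanism, this must hold for every fixed $Q$.

If $D,D'$ differ in $k$ positions, the inequality holds with parameters $(k\varepsilon,\ ke^{k\varepsilon}\delta)$. This is *group privacy*.

**Lemma 2.2 (Resampling [3]).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on $N$ tuples, and let $n\ge2N$. Running $\mathcal M$ on $N$ draws with replacement from $D\in\mathcal X^n$ is $(\varepsilon',\ 4e^{\varepsilon'}\delta N/n)$-DP, where $\varepsilon'=6\varepsilon N/n$. In particular, it is $(\varepsilon,\delta)$-DP if $n\ge12N$.*

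**Lemma 2.3 (Multiplicative Weights [14]).** *Let $\mathcal F$ be a finite set, let $g_1,\dots,g_R:\mathcal F\to[-1,1]$, and let $\gamma\in(0,1]$. Define distributions $p_r(f)\propto\exp(\gamma\sum_{j<r}g_j(f))$. Then*

$$\max_f\frac1R\sum_rg_r(f)\le\frac1R\sum_r\langle p_r,g_r\rangle+\gamma+\frac{\ln|\mathcal F|}{\gamma R}.$$

**Lemma 2.4 (DKW Inequality [21]).** *The empirical distribution function of $K$ i.i.d. real variables is uniformly within $\gamma$ of the true one, except with probability $2e^{-2\gamma^2K}$.*

Given a binary matrix $c$, call a vector $y$ *feasible* if it agrees with every constant column of $c$.

**Lemma 2.5 (Fingerprinting Codes [4, 26]).** *For all $g\ge1$ and $\xi\in(0,1/2]$, there is a random matrix $c\in\{0,1\}^{g\times k}$ with $k=O(g^2\log(g/\xi))$, and a correlated function $\mathrm{Trace}:\{0,1\}^k\to[g]\cup\{\bot\}$, with the following properties.*

1. *If $y$ is computed from $c$, then $\Pr[y\text{ is feasible and }\mathrm{Trace}(y)=\bot]\le\xi$.*
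2. *If $y$ is computed from the rows other than $i$, then $\Pr[\mathrm{Trace}(y)=i]\le\xi$.*

## 3 ARBITRARY BLACK-BOX QUERIES

By Lemma 2.2, we may assume that our input consists of independent draws from an unknown distribution $P$, and aim for (1) with $S\sim P^m$. We first give the privacy tool and then the scores to which it is applied. We then combine them into the mechanism.

### 3.1 Sequential Selection with a Budget

Suppose the input is divided into blocks $1,\dots,B$, and we output a sequence $x_1,\dots,x_M\in\mathcal X$. Given a history $h=(x_1,\dots,x_{t-1})$, block $b$ assigns each candidate $x$ a real score $s_b(h,x)$. The score may depend on the contents of block $b$, but not on those of any other block. We draw $x_t$ with probability proportional to $\exp(\eta\sum_bs_b(h,x))$, which is the exponential mechanism [22].

**Lemma 3.1.** *Suppose that, for every block, all possible contents of that block, and every sequence $x_1,\dots,x_M$,*

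$$\sum_{t=1}^Ms_b(x_{<t},x_t)^2\le W. \tag{2}$$

*Let $\Lambda\ge1$ and $\eta=\varepsilon/(8\Lambda\sqrt W)$. Then the output is $(\varepsilon,2e^{-\Lambda})$-DP, even when an entire block is replaced.*

*Proof.* Replace one block, and let $s$ be its new score minus its old score. Put $q=2\Lambda/\varepsilon$ and $y=q\eta s=s/(4\sqrt W)$. By (2), every sequence satisfies $\sum_ty(x_{<t},x_t)^2\le1/4$. Any history and candidate can be extended to a full sequence, so $|y|\le1/2$ everywhere.

Fix a history, and let $\pi,\pi'$ be the old and new distributions of the next element. By Jensen's inequality,

$$\Big(\frac{\pi'(x)}{\pi(x)}\Big)^q=\frac{e^{q\eta s(x)}}{(\mathbb E_\pi e^{\eta s})^q}\le e^{y(x)-\mathbb E_\pi y}.$$

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we get

$$\mathbb E_{x\sim\pi}\Big[\Big(\frac{\pi'(x)}{\pi(x)}\Big)^qe^{-y(x)^2}\Big]\le(1+\mathbb E_\pi y)\,e^{-\mathbb E_\pi y}\le1.$$

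Let $L$ be the ratio of the new to the old probability of the whole sequence, and write $y_t=y(x_{<t},x_t)$. Applying the last inequality at steps $M,\dots,1$ gives $\mathbb E[L^q\exp(-\sum_ty_t^2)]\le1$ under the old distribution. Hence $\mathbb E L^q\le e^{1/4}$.

Under the new distribution, the event $L>e^\varepsilon$ therefore has probability

$$\mathbb E\big[L\cdot\mathbf 1[L>e^\varepsilon]\big]\le e^{-(q-1)\varepsilon}\,\mathbb E L^q\le2e^{-\Lambda}.$$

Outside this event, probabilities grow by a factor of at most $e^\varepsilon$. The roles of the two inputs are symmetric. □

### 3.2 Scoring a Prefix

A *test* is a function $T:\mathcal X^m\to[0,1]$. Write $\mu(T)=\mathbb E_{S\sim P^m}T(S)$. Our immediate goal is to build a sample on which $T$ is at least about $\mu(T)$.

A *table* is an array $Z=(z_{t,i})\in\mathcal X^{m\times K}$, whose row $t$ offers $K$ real tuples for position $t$. For a prefix $S\in\mathcal X^t$, define its *value*

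$$V(S)=\mathbb E_{i\sim[K]^m}\;T(S,z_{t+1,i_{t+1}},\dots,z_{m,i_m}), \tag{3}$$

where $i$ is uniform. Thus $V(S)=T(S)$ when $t=m$. Otherwise, $V(S)$ is the average of $V(Sz)$ over the entries $z$ of row $t+1$.

Fix $\gamma\in(0,1/10]$ and let $u(v)=v+\gamma v^2$. A step that moves the value from $v$ to $v'$ receives the score

$$\phi(v,v')=u(v')-u(v)-\frac\gamma2(v'-v)^2.$$

The last term penalizes spending the budget (2). The convexity of $u$ ensures that a real tuple earns this penalty back on average. Expanding gives $\phi(v,v')=(v'-v)\big(1+\frac\gamma2(3v+v')\big)$, so on $[0,1]^2$,

$$|\phi(v,v')|\le1.2\,|v'-v|,\qquad|\partial_v\phi|+|\partial_{v'}\phi|\le3. \tag{4}$$

Let $S_t$ denote the first $t$ entries of $S\in\mathcal X^m$. Call $Z$ *good for $(T,S)$* if $V(\emptyset)\ge\mu(T)-\gamma$ and

$$\sum_{t=1}^\tau\mathbb E_{x\sim P}\,\phi\big(V(S_{t-1}),V(S_{t-1}x)\big)\ge-\gamma\qquad\text{for all }\tau\le m. \tag{5}$$

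**Lemma 3.2.** *Fix $T$ and $S$, and let $K$ be a multiple of 6. A table of independent draws from $P$ is good for $(T,S)$ except with probability $(m+1)e^{-\gamma^2K/12}$.*

*Proof.* For the first condition we use Hoeffding's averaging argument [19]. With column indices taken modulo $K$,

$$V(\emptyset)=\mathbb E_i\,\frac1K\sum_{j=1}^KT(z_{1,i_1+j},\dots,z_{m,i_m+j}).$$

For fixed $i$, the $K$ summands are independent, lie in $[0,1]$, and have mean $\mu(T)$. By Jensen's inequality, Hoeffding's bound on the moment generating function of their average also holds for $V(\emptyset)$. So the first condition fails with probability at most $e^{-2\gamma^2K}$.

For (5), let $\zeta_t$ be the negative of its $t$-th summand. It depends only on rows $t,\dots,m$. Condition on rows $t+1,\dots,m$. This fixes the function $G(x)=V(S_{t-1}x)$. Let $\bar G$ and $\sigma^2$ be its mean and variance under $P$. Then $V(S_{t-1})=\bar G+a$, where $a$ is the average of $K$ independent copies of $G(x)-\bar G$.

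We have $\mathbb E_xu(G(x))=u(\bar G)+\gamma\sigma^2$ and $\mathbb E_x(G(x)-\bar G-a)^2=\sigma^2+a^2$. Therefore

$$\zeta_t=\psi(a)-\frac\gamma2\sigma^2,\qquad\text{where }\psi(a)=(1+2\gamma\bar G)\,a+\frac{3\gamma}2a^2.$$

Split row $t$ into $K/6$ groups of six, and let $a_j$ be the average of $G-\bar G$ over group $j$. Since $\psi$ is convex, $\psi(a)$ is at most the average of the independent variables $Y_j=\psi(a_j)$. From $\mathbb Ea_j=0$, $\mathbb Ea_j^2=\sigma^2/6$, and $|a_j|\le1$, we get

$$\mathbb EY_j=\gamma\sigma^2/4,\qquad|Y_j|\le1.35\,|a_j|,\qquad\mathbb EY_j^2\le\sigma^2/2.$$

Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\gamma Y_j/2}\le\exp\Big(\frac{\gamma^2\sigma^2}8+\frac{\gamma^2\sigma^2}8\Big)=\exp\Big(\frac\gamma2\cdot\frac{\gamma\sigma^2}2\Big).$$

Multiplying over the groups gives $\mathbb E[e^{\gamma K\zeta_t/12}\mid\text{rows }t+1,\dots,m]\le1$.

Integrating out rows $1,2,\dots,\tau$ in that order yields $\mathbb E\exp\big(\frac{\gamma K}{12}\sum_{t\le\tau}\zeta_t\big)\le1$. By Markov's inequality, (5) fails for a given $\tau$ with probability at most $e^{-\gamma^2K/12}$. A union bound finishes the proof. □

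### 3.3 Handling Many Queries

For a sufficiently large absolute constant $C$, set

$$\gamma=\frac\alpha{12},\qquad\Lambda=C\ln\frac{m|\mathcal X||Q|}{\varepsilon\delta\alpha\beta},\qquad R=\Big\lceil\frac\Lambda{\gamma^2}\Big\rceil,\qquad K=12R,$$

$$W=\frac{6R}\gamma,\qquad\eta=\frac\varepsilon{8\Lambda\sqrt W},\qquad B=\Big\lceil\frac{2m\Lambda}{\eta\gamma}\Big\rceil.$$

Block $b$ consists of a table $Z_b$ and a list $E_b$ of $K$ samples from $P^m$. In total we use $N=2mKB$ independent draws.

Each block derives its own thresholds from $E_b$. They are never released, so the range of the queries plays no role. Let $\mathcal F_b$ contain the tests

$$\mathbf 1[w(\cdot)\le w(E)]\quad\text{and}\quad\mathbf 1[w(\cdot)\ge w(E)],\qquad w\in Q,\ E\in E_b.$$

For $f\in\mathcal F_b$, let $\hat\mu_b(f)$ be the average of $f$ over $E_b$. The *shortfall* of $f$ in round $r$ is $g_{b,r}(f)=\hat\mu_b(f)-f(\tilde S_r)$. In round $r$, block $b$ uses the test

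$$T_{b,r}=\sum_{f\in\mathcal F_b}p_{b,r}(f)\,f,\qquad p_{b,r}(f)\propto\exp\Big(\gamma\sum_{j<r}g_{b,j}(f)\Big). \tag{6}$$

The expectation in (3) has exponentially many terms. We therefore draw one list $I$ of $m^3K$ independent uniform vectors from $[K]^m$, and write $\hat V$ for (3) with the expectation replaced by the average over $I$. We still have $\hat V\in[0,1]$, and $\hat V=T$ on complete samples.

**Algorithm 1: Mechanism for Black-Box Queries**

```
Input: queries Q; blocks (E_b, Z_b) for b = 1, ..., B
 1  Draw the index list I
 2  for r = 1, ..., R do
 3      for each b: let V̂_b be the estimated value for test T_{b,r}
                    and table Z_b, and set c_b ← 0
 4      S ← the empty sequence
 5      for t = 1, ..., m do
 6          for each b and each x ∈ X do
 7              if c_b < 4/γ then s_b(x) ← φ(V̂_b(S), V̂_b(Sx))
 8              else s_b(x) ← 0
 9          Draw x with probability ∝ exp(η · Σ_b s_b(x))
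10          for each b: c_b ← c_b + (V̂_b(Sx) − V̂_b(S))²
11          S ← Sx
12      Output S̃_r = S
```

A block is *active* at a step if the condition on line 7 holds. In each round, the active steps of block $b$ form an initial segment $1,\dots,\tau_b$.

**Lemma 3.3.** *For every fixed $I$, Algorithm 1 is $(\varepsilon,2e^{-\Lambda})$-DP under replacement of a block. Moreover, in each round $r$, the scores that block $b$ gives to the chosen tuples sum to at most $T_{b,r}(\tilde S_r)-\hat V_b(\emptyset)+\gamma$.*

*Proof.* Fix a block, a round, and any output sequence. Let $v_t=\hat V_b(S_t)$ and $A=\sum_{t\le\tau_b}(v_t-v_{t-1})^2$. The block is active at step $\tau_b$, so $A\le4/\gamma+1$. By (4), its squared scores in this round sum to at most $1.44A\le6/\gamma$. Over all rounds they sum to at most $W$. The scores depend only on the block, the list $I$, and the earlier output, so Lemma 3.1 applies with $M=mR$.

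The sum of the scores telescopes to $u(v_{\tau_b})-u(v_0)-\gamma A/2$, and $u(v_0)\ge v_0$. If $\tau_b=m$, then $u(v_m)\le T_{b,r}(\tilde S_r)+\gamma$. If $\tau_b<m$, then $A\ge4/\gamma$, so $u(v_{\tau_b})-\gamma A/2\le1.1-2<0$. The claimed bound follows in both cases. □

The second case explains why we never need to count retired blocks. By the time a block retires, its penalty already covers the loss of its entire value.

### 3.4 Accuracy

**Lemma 3.4.** *With probability at least $1-\beta$, the following both hold.*

1. *For all $b$ and $w$, the empirical distribution function of $w$ on $E_b$ is uniformly within $\gamma$ of $F_w$.*
2. *In every round $r$, we have $\frac1B\sum_b\big(\mu(T_{b,r})-T_{b,r}(\tilde S_r)\big)\le8\gamma$.*

*Proof.* We consider four events.

**(a) Statement 1 holds.** By Lemma 2.4, this fails with probability at most $2B|Q|e^{-24\Lambda}$.

**(b) Every estimate $\hat V$ is within $\gamma/m$ of $V$.** Both are linear in the test, so it suffices to check each $f\in\mathcal F_b$ on each of the at most $2|\mathcal X|^m$ prefixes. The list $I$ is independent of the blocks. By Hoeffding's inequality, the failure probability is at most $8BK|Q||\mathcal X|^me^{-24m\Lambda}$.

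**(c) Every chosen tuple has total score within $2\Lambda/\eta$ of the best candidate's.** By line 9, this fails with probability at most $mR|\mathcal X|e^{-2\Lambda}$.

**(d) For all $b$ and $r$, the table $Z_b$ is good for $(T_{b,r},\tilde S_r)$.** The output depends on $Z_b$, so we cannot apply Lemma 3.2 directly. Fix $b$, and condition on $I$, $E_b$, and all other blocks. By (6), an output then determines all the pairs $(T_{b,r},\tilde S_r)$. For a table $z$, let $\mathcal B_z$ be the set of outputs for which $z$ is not good for one of these pairs.

Let $O$ be the actual output, and let $O'$ be the output when $Z_b$ is replaced by an independent copy. Apply Lemma 3.3 to each pair of values of the two tables, and average. Since $O'$ is independent of $Z_b$, Lemma 3.2 then gives

$$\Pr[O\in\mathcal B_{Z_b}]\le e^\varepsilon\Pr[O'\in\mathcal B_{Z_b}]+2e^{-\Lambda}\le\big(eR(m+1)+2\big)e^{-\Lambda}.$$

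We take a union bound over $b$.

Since $|\mathcal X|\le e^\Lambda$, the four failure probabilities sum to at most $\mathrm{poly}(m,|Q|,\Lambda,1/\varepsilon,1/\alpha)\,e^{-\Lambda}$. This is at most $\beta$ when $C$ is large.

Now assume (a)–(d) and fix a round. At each step, the best total score is at least the expected total score of a candidate $x\sim P$. For one block, the expected scores over its active steps sum to at least $-4\gamma$. Indeed, (d) and (5) with $\tau=\tau_b$ give $-\gamma$ for the exact values, while (b) and (4) bound the effect of estimation by $3\gamma/m$ per step. By (c), the scores of the chosen tuples, summed over all blocks and steps, are at least

$$-4\gamma B-2m\Lambda/\eta\ge-5\gamma B.$$

By Lemma 3.3, the same sum is at most $\sum_b\big(T_{b,r}(\tilde S_r)-\hat V_b(\emptyset)+\gamma\big)$. Finally, (b) and (d) give $\hat V_b(\emptyset)\ge\mu(T_{b,r})-2\gamma$. Rearranging proves statement 2. □

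**Theorem 3.5.** *Let $Q$ be any finite set of functions $\mathcal X^m\to\mathbb R$. There is an $(\varepsilon,\delta)$-DP mechanism whose release is $\alpha$-accurate with probability at least $1-\beta$ on every $D\in\mathcal X^n$, provided that*

$$n\ge n_0=O\Big(\frac{m^2}{\varepsilon\,\alpha^{9/2}}\,\log^{7/2}\frac{m|\mathcal X||Q|}{\varepsilon\delta\alpha\beta}\Big).$$

*The mechanism accesses the queries only by evaluating them, and it runs in time $|\mathcal X||Q|\cdot\mathrm{poly}(n_0)$.*

*Proof.* Let $n_0=12N=24mKB$, which has the stated order. Fill the blocks by drawing from $D$ with replacement, and run Algorithm 1. Privacy follows from Lemmas 3.3 and 2.2, since $2e^{-\Lambda}\le\delta$. Each of the $mR$ steps evaluates every query on $O(|\mathcal X|B|I|)$ samples, which gives the running time.

For accuracy, assume the conclusions of Lemma 3.4. The first implies $\hat\mu_b(f)\le\mu(f)+\gamma$ for all $f\in\mathcal F_b$, so

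$$\langle p_{b,r},g_{b,r}\rangle\le\mu(T_{b,r})+\gamma-T_{b,r}(\tilde S_r).$$

By the second, the average of the left side over $b$ and $r$ is at most $9\gamma$. Fix a block $b$ whose average over $r$ is at most $9\gamma$. Since $\ln|\mathcal F_b|\le\ln(2K|Q|)\le\Lambda\le\gamma^2R$, Lemma 2.3 gives

$$\frac1R\sum_rf(\tilde S_r)\ge\hat\mu_b(f)-11\gamma\qquad\text{for all }f\in\mathcal F_b. \tag{7}$$

Fix $w$ and $\theta$. Let $\tilde F$ and $\hat F$ be the empirical distribution functions of $w$ on the release and on $E_b$.

- Apply (7) to $\mathbf 1[w\le\theta_1]$, where $\theta_1$ is the largest value of $w$ on $E_b$ that is at most $\theta$. This gives $\tilde F(\theta)\ge\hat F(\theta)-11\gamma$.
- Apply (7) to $\mathbf 1[w\ge\theta_2]$, where $\theta_2$ is the smallest value of $w$ on $E_b$ that exceeds $\theta$. This gives $1-\tilde F(\theta)\ge1-\hat F(\theta)-11\gamma$.

If either threshold does not exist, the corresponding inequality is trivial. Hence $|\tilde F(\theta)-F_w(\theta)|\le12\gamma=\alpha$. □

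**Remark.** If $D$ is itself drawn i.i.d. from a population $P$, we can partition it into blocks directly and obtain (1) for fresh samples from $P$. For pure DP, take $\eta=\varepsilon/(5mR)$. By (4), replacing a block changes every score by at most $2.4$, so basic composition can replace Lemma 3.1. The accuracy proof is unchanged and gives $n_0=\tilde O(m^3/\varepsilon)$ for constant $\alpha$.

### 3.5 Releasing a Single Dataset

Several samples are needed to represent a distribution. When the queries are concentrated, one synthetic dataset serves all of them.

**Corollary 3.6.** *Let $(\lambda_w)_{w\in Q}$ be public tolerances. There is a $(2\varepsilon,2\delta)$-DP mechanism, using the data and time of Theorem 3.5 with $\alpha=1/8$, that outputs a single $\tilde S\in\mathcal X^m$ with the following guarantee. Suppose there are unknown intervals $J_w$, each of length at most $\lambda_w$, such that $\Pr[\forall w:w(S)\in J_w]\ge3/4$. Then, with probability at least $1-2\beta$, every $w(\tilde S)$ is within $\lambda_w$ of $J_w$.*

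*Proof.* Run Theorem 3.5, and let $a_w$ be a median of the released values of $w$. By (1), both $\Pr[w(S)\le a_w]$ and $\Pr[w(S)\ge a_w]$ are at least $3/8$, so $a_w\in J_w$. The query

$$w^*(S)=\mathbf 1\big[\forall w:|w(S)-a_w|\le\lambda_w\big]$$

is now public and equals 1 with probability at least $3/4$. Run Theorem 3.5 again on $\{w^*\}$. By (1), some released sample has $w^*=1$, and we output it. □

## 4 THE QUADRATIC BOUND IS NECESSARY

The term $m^2$ arose because we used $\tilde O(m)$ blocks of $\tilde O(m)$ tuples. It is also a birthday threshold. Pair up the tuples of $D$. When $n\ll m^2$, a sample is likely to contain a whole pair, so a query can treat pairs as records from the universe $\mathcal X^2$. A private mechanism must behave similarly when one pair is removed, but finding the missing pair takes about $|\mathcal X|^2$ evaluations. We make this precise for groups of any size $d\ge2$.

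### 4.1 The Hard Datasets

Assume that

$$m\le\varepsilon n\le\frac{m^{d/(d-1)}}{128\,d^3}. \tag{8}$$

Let $h=\lfloor1/\varepsilon\rfloor$ and $g=\lfloor n/(dh)\rfloor$. Draw $gd$ independent uniform elements of $\mathcal X$ and divide them into $g$ *groups* of size $d$. The dataset $D$ contains $h$ copies of each element, padded to length $n$ with a fixed tuple $x_0$. A sample *covers* a group if it contains all the elements of that group.

**Lemma 4.1.** *For every such $D$, a sample of $m$ draws from $D$ covers some group with probability at least $1-e^{-2}$.*

*Proof.* Condition (8) implies $n/h\ge m\ge d$, so $g\ge n/(2dh)$. Call the $h$ positions holding the copies of one element a *cell*.

Fix a group, and assign a separate batch of $\lfloor m/d\rfloor\ge m/(2d)$ draws to each of its cells. A batch hits its cell with probability at least $1-e^{-mh/(2dn)}\ge mh/(4dn)$. So all $d$ cells are hit with probability at least $p=(mh/(4dn))^d$.

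The numbers of draws landing in the cells are negatively associated [5], and different groups use disjoint cells. Hence the probability that no group has all its cells hit is at most $(1-p)^g\le e^{-gp}$. By (8), we have $n/h\le2\varepsilon n\le m^{d/(d-1)}/(4d)^3$. Therefore

$$gp\ge\frac{m^d}{2d\,(4d)^d\,(n/h)^{d-1}}\ge2(4d)^{2d-4}\ge2.\qquad\square$$

### 4.2 The Lower Bound

**Theorem 4.2.** *Assume (8) and $\delta\le1/(6e^dn)$. Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP black-box mechanism that, on every dataset, succeeds with probability at least $2/3$ at one of the following tasks.*

1. *Given $O(n^2(d+\log n))$ Boolean queries, estimate every $\Pr[w(S)=1]$ to within $1/3$, using at most $q$ evaluations.*
2. *Given one Boolean query, produce a $\frac13$-accurate release, where the number of evaluations plus the number of released samples is at most $q$.*

*Then*

$$q\ge\frac1{3n}\Big(\frac{|\mathcal X|}{em}\Big)^d.$$

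*Proof.* Draw $D$ as in Section 4.1. Let $D^{(i)}$ be $D$ with the $dh$ positions of group $i$ overwritten by $x_0$. Put $\xi=1/(12e^dn)$.

For task 1, independently draw a code $c$ from Lemma 2.5. Define $w_j(S)=c_{i,j}$, where $i$ is the first group covered by $S$, and define $w_j(S)=0$ if no group is covered. Round the estimates of $\mathcal M$ at $1/2$ to obtain a vector $y$, and let $\mathcal E_i$ be the event $\mathrm{Trace}(y)=i$. For an all-zero column, the true probability is 0. For an all-one column, it exceeds $5/6$ by Lemma 4.1. So $y$ is feasible whenever $\mathcal M$ succeeds on $D$.

For task 2, let $w(S)$ indicate whether $S$ covers some group, and let $\mathcal E_i$ be the event that a released sample covers group $i$. By Lemma 4.1, some $\mathcal E_i$ occurs whenever $\mathcal M$ succeeds on $D$.

In both cases, with probabilities taken over the construction and the mechanism,

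$$\sum_{i=1}^g\Pr[\mathcal E_i\text{ on input }D]\ge\frac23-\xi\ge\frac7{12}. \tag{9}$$

Now fix $i$. Compare the run on $D^{(i)}$ with a modified run that has the same input and coins, but whose queries are defined as if group $i$ did not exist. The modified run is independent of the elements of group $i$. Each sample that it evaluates or releases therefore covers group $i$ with probability at most $(m/|\mathcal X|)^d$. If none does, the two runs are identical.

In task 2, the event $\mathcal E_i$ then does not occur. In task 1, the modified run does not use row $i$ of the code, so its output is traced to $i$ with probability at most $\xi$. In both cases,

$$\Pr[\mathcal E_i\text{ on input }D^{(i)}]\le\xi+q\,(m/|\mathcal X|)^d. \tag{10}$$

The datasets $D$ and $D^{(i)}$ differ in at most $dh\le d/\varepsilon$ positions. Apply group privacy for each fixed outcome of the construction, and average. Combining (9), (10), and $gdh\le n$ gives

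$$\frac7{12}\le g\,e^d\big(\xi+q\,(m/|\mathcal X|)^d\big)+g\,dh\,e^d\delta\le\frac1{12}+nq\Big(\frac{em}{|\mathcal X|}\Big)^d+\frac16.$$

Rearranging proves the theorem. □

**Optimality.** Fix $d$ and a constant $c>0$, and let $|\mathcal X|$ be a sufficiently large polynomial in $n$. Theorem 4.2 rules out running time $|\mathcal X|^{d-c}\,\mathrm{poly}(n,|Q|)$ throughout the range (8). For large $m$, the conclusion extends to $m\le n<m/\varepsilon$, since we may weaken $\varepsilon$ to $m/n$.

Taking $d=2$ and comparing with Theorem 3.5, the number of tuples needed for running time linear in $|\mathcal X|$ is

$$\tilde\Theta(m^2/\varepsilon)$$

at constant accuracy, and no fixed exponent of $|\mathcal X|$ below 2 reduces it.

Larger values of $d$ show that every polynomial-time black-box mechanism needs $m^{1+\Omega(1)}/\varepsilon$ tuples. If $\varepsilon n\le m\,\mathrm{polylog}\,m$, $\delta\le1/(6n^2)$, and $|\mathcal X|\ge n^2$, we may take $d=\Theta(\log m/\log\log m)$. The running time is then at least $|\mathcal X|^{\Omega(\log m/\log\log m)}$.

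**Remark.** We have matched the lower bound only for $d=2$. It remains open whether $\tilde O(m^{1+1/k}/\varepsilon)$ tuples suffice in time $|\mathcal X|^k\,\mathrm{poly}(n,|Q|)$ for each $k\ge2$. Theorem 4.2 with $d=k+1$ shows that this would be optimal. Our mechanism also needs $Q$ in advance, as does that of [24], whereas the mechanisms of [11] allow adaptive queries.
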